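\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{How Far from Optimal Is Self-Disclosure? Exact Profit Bounds for the Governance of AI-Generated Content}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Platforms govern AI-generated content by running a detector and, in many cases, by penalizing creators who fail to label their work. Wu, Zhang, and Mehra (2026) identify the more profitable of these two regimes when viewers' tolerance of AI labels is uniformly distributed. This paper determines how much more profit other mechanisms can earn in their model. We allow every mechanism that leaves truthful disclosure unpenalized, publishes the detector's flags, and uses no subsidies or revenue-raising fines. Under the uniform distribution, the largest possible gain is a factor of $(7-2\sqrt2)/4$, about 4.3 percent. Over arbitrary distributions, we find the exact worst-case factor for every value of the parameters. At a suitable AI quality it is at least $2/(1+\sqrt a)$, where $a\in(0,1)$ is the engagement at which a creator is indifferent between AI and human production. When quality also varies across creators, the worst-case factor has a closed form, lies below 2, and tends to 2 as $a\to0$. These two worst cases need only three creator types and one exemption from the labeling duty. The matching upper bounds hold even against a platform that observes every creator's type. Finally, no mechanism in the class can guarantee more than a fraction $(1+\sqrt a)/2$ of that platform's profit, and a randomized exemption guarantees this fraction without knowledge of the population.
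\end{abstract}

\section{Introduction}

Generative AI lowers the cost of making content, but many viewers engage less with content that carries an AI label. A platform that lives on commissions bears part of the lost engagement and receives none of the cost saving. Its creators therefore adopt AI more readily than it would like. A labeling rule can restrain them, at the price of also reducing engagement with the AI content that the platform wants to keep.

\citet{wu} model this trade-off and compare two regimes. In one, the platform labels whatever its detector flags. In the other, creators must label their own AI content and face a penalty if they are caught concealing it. For a uniformly distributed viewer discount, the authors derive the best penalty and the parameter region in which each regime is preferred.

A platform has many other options. It can offer several levels of labeling, randomize enforcement, downrank some labeled content, or exempt some creators from the labeling duty. If it had enough data, it could tailor the rule to each creator. A comparison of two regimes does not say how much these options are worth. We ask three questions.

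1. \textit{How much profit can a general mechanism add to the better of the two regimes?}

2. \textit{How does the answer depend on the population of creators?}

3. \textit{What share of the full-information profit can any mechanism guarantee?}

We keep the payoffs of \citet{wu} and three features of their regimes. A creator can always disclose without penalty, flagged content is always labeled, and the only transfers are the fixed revenue shares. Subject to these restrictions, the platform may offer any menu. The answers are stated in terms of the break-even engagement $a\in(0,1)$, which falls as AI saves more cost.

The analysis gives four results. First, in the original model with a uniform distribution, no mechanism beats the better regime by more than a factor of $(7-2\sqrt2)/4\approx1.043$, and this factor is attained (Proposition~\ref{prop:uniform}).

Second, the small gain is special to the distribution. If creators may differ arbitrarily in AI quality and in viewer discount, the worst-case factor is exactly
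\[
\Gamma(a,\kappa)=1+\frac{1-a}{(1+z)^2},\qquad\text{where } z>0 \text{ solves } (1-a)(a-z^2)=\kappa a z(z+2).
\]
Here $\kappa$ measures the expected loss of trust from concealment (Proposition~\ref{prop:general}). The factor tends to 2 as $a\to0$. The lower bound is an example with three types, and the upper bound is an explicit lottery over the two regimes.

Third, if quality is common to all creators and only the distribution of the discount is free, the exact worst-case factor is given by a one-dimensional minimization (Proposition~\ref{prop:common}). At a suitable quality it is at least $2/(1+\sqrt a)$.

Fourth, the best share of the full-information profit that any admissible mechanism can guarantee is $(1+\sqrt a)/2$ (Proposition~\ref{prop:limit}). This equals $1/\Gamma(a,0)$. The two regimes thus miss the best possible guarantee only because of the loss of trust that follows detected concealment.

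Section~2 discusses earlier work. Section~3 sets up the model, Section~4 states and interprets the results, and Section~5 concludes. The proofs are in the Appendix.

\section{Literature review}

\subsection{Governance of AI-Generated Content}

The closest work is \citet{wu}, from which we take the model and the two regimes. They optimize within those regimes and make no claim about other mechanisms. \citet{gao} survey the rules of social media platforms and report that disclosure duties are often conditional. \citet{jagadeesan} study the downstream effects of a detector on strategic users, and \citet{chaimanowong} studies regulation through compensation when no detector is available. We know of no earlier bound on the profit lost by restricting a platform to these two regimes.

\subsection{Self-Reporting and Costly Screening}

\citet{kaplow} show that self-reporting saves enforcement resources and reduces risk. \citet{ozbek} studies the public cost of inducing compliant reports when penalties are bounded. In our setting enforcement is free, and the cost of a report is the engagement that it destroys.

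Penalties here are burned, as in \citet{hr08}, and the disclosure option gives creators a type-dependent reservation payoff, as in \citet{jullien}. \citet{tokarski} distinguishes tolls, which cost all agents the same, from damages, which cost high-value agents more. He shows that tolls are the better instrument when types are one-dimensional. A similar force operates below, with the penalty as a toll and the loss of trust as a damage. His designer maximizes welfare, and his results concern the form of the optimal mechanism. Ours measure the worst-case loss in engagement.

\subsection{Simple and Robust Mechanisms}

Comparing simple mechanisms with optimal ones through worst-case ratios follows \citet{hr09}. \citet{chatto} apply this approach to fines and product standards. Randomizing against a full-information benchmark, and the truncated Pareto distributions that arise from doing so, are familiar from robust pricing \citep{bs}. Pairing a lottery with a hard population is the minimax method of \citet{yao}, and our treatment of the uniform case uses the envelope argument of \citet{myerson}. The particular lotteries, examples, and constants are the contribution of this paper.

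\section{Model Setup}

\subsection{Platform and Creators}

Each creator in a continuum produces one item. Revenue equals engagement, and the platform keeps a share $r\in(0,1)$. Human content costs $c>0$ and yields engagement 1. AI content costs $\delta c$, with $\delta\in(0,1)$. It yields engagement $v>0$ if it is unlabeled and $fv$ if it is labeled, where $f\in[0,1]$. A detector flags AI content with probability $\beta\in(\frac12,1)$. Human content that is wrongly flagged is cleared at no cost. When a creator is caught violating a duty to disclose, her engagement is multiplied by a further trust discount $k\in(0,1)$.

A creator's \emph{type} is $(v,f)$, and a \emph{population} is a distribution of types with bounded support. In \citet{wu}, $v$ is common to all creators and $f$ is uniform. The parameters $r,c,\delta,\beta,k$ are common throughout this paper.

Suppose that using AI brings expected engagement $e$ and an expected penalty $t$, measured in units of engagement. The creator compares $(1-r)(e-t)-\delta c$ with $1-r-c$. Equivalently, she compares $e-t$ with
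\[
a=1-\frac{c(1-\delta)}{1-r}.
\]
We therefore call $e-t$ her payoff from AI and $a$ her payoff from human creation. We assume $a>0$, which holds whenever human creation is profitable. The threshold $a$ is denoted $\underline v_1$ in \citet{wu}. Indifferent creators take the action that the platform prefers. Table~\ref{tab:notation} lists the quantities used below, and $x^+$ denotes $\max\{x,0\}$.

\begin{table}[ht]
\centering
\caption{Major Notation}
\label{tab:notation}
\begin{tabularx}{\textwidth}{lX}
\toprule
\textbf{Notation} & \textbf{Definition}\\
\midrule
$a$, \ $s=1-a$ & Break-even engagement and normalized cost saving\\
$u=fv$ & Engagement of disclosed AI content\\
$w=(1-\beta)v$ & Expected engagement from escaping detection\\
$y=w+\beta u$ & Expected engagement of AI content under detection alone\\
$\kappa=\beta(1-k)$ & Expected rate of trust loss from concealment\\
$\hat y=y-\kappa u$ & Expected engagement of concealed AI content\\
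$\omega=\hat y-\max\{a,u\}$ & Creator's gain from concealment before the penalty\\
$\Pi_R,\ \Pi_M,\ \Pi_F$ & Best profit from the two regimes, from any mechanism, and under full information\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{The Two Regimes}

Under the \emph{non-disclosure regime} $N$, a creator chooses between human creation and AI, with payoffs $a$ and $y$.

Under the \emph{self-disclosure regime} $D(t)$, detected concealment draws a penalty $p$, and $t=\beta p$ is the expected penalty. A creator chooses among human creation, disclosure, and concealment, with payoffs $a$, $u$, and $\hat y-t$. Concealment is her unique best choice exactly when $t<\omega$. We write $D(\infty)$ for a penalty high enough to deter all concealment.

Penalties bring the platform no revenue. We divide profit by $r$, so that profit is total engagement. The best profit available from the two regimes is
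\[
\Pi_R=\max\Big\{\Pi_N,\ \sup_{t\ge0}\Pi_D(t)\Big\}.
\]

\subsection{General Mechanisms}

A \emph{treatment} of AI content is a triple $(\ell,m,t)$ with
\[
\beta\le\ell\le1,\qquad 0\le m\le\ell,\qquad t\ge0 .
\]
It carries the expected penalty $t$ and yields engagement $(1-\ell)v+mu$. The number $\ell$ is the probability of a label, which is at least $\beta$ because flags are published. A value $m<\ell$ represents a trust discount, downranking, or removal of labeled content. A lottery over treatments is again a treatment.

A \emph{mechanism} is a compact menu of treatments that contains unpenalized disclosure, $(1,1,0)$. Each creator picks a treatment or creates without AI. Let $\Pi_M$ be the supremum of profit over mechanisms when the platform knows the population. Regime $D(t)$ offers disclosure and $(\beta,\beta k,t)$. Regime $N$ amounts to offering disclosure and $(\beta,\beta,0)$, since $y\ge u$.

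Unpenalized disclosure is what separates a disclosure policy from a ban on AI, and it matters. If $f=1$ and $v$ is just above $a$, every mechanism earns about $a$, whereas a ban would earn 1.

One further mechanism appears repeatedly. An \emph{exemption at penalty $t$} offers disclosure and $(\beta,\beta,t)$. A creator who accepts the penalty is released from the duty to label, and all other undisclosed use is deterred. Her content is labeled if it is flagged. Since she has broken no rule, it carries no trust discount, just as under $N$. Formally, an exemption is $D(t)$ with $k=1$.

\subsection{The Full-Information Benchmark}

Every treatment yields engagement at most $y$. A creator with $u>a$ uses AI under every mechanism, because she can disclose. Hence, even if the platform could offer each type its own mechanism, a creator's engagement would be at most
\[
e^*=\begin{cases} y,& u>a,\\ \max\{1,y\},& u\le a.\end{cases}
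\]
This bound is attained by applying $D(\infty)$ when $u\le a$ and $y<1$, and $N$ otherwise. Writing $\Pi_F=\mathbb E[e^*]$, we have
\[
\Pi_R\le\Pi_M\le\Pi_F .
\]

\subsection{Timeline}

The platform first announces a mechanism. If it uses a lottery over mechanisms, it announces the outcome of the draw. Creators then choose, and finally labels, engagement, and penalties are realized. The expected profit of a lottery over the two regimes is therefore at most $\Pi_R$.

\section{Equilibrium Analysis}

We begin with the population of \citet{wu}. We then allow arbitrary populations, return to the case of common quality, and finally ask what any mechanism can guarantee.

\subsection{Benchmark: The Uniform Distribution}

\begin{proposition}\label{prop:uniform}
Suppose that all creators have the same quality $v>a$ and that $f$ is uniform on $[0,1]$.
\begin{enumerate}
\item[(i)] One of $N$, $D(\infty)$, and the exemption at penalty $(1-\beta)s$ is optimal among all mechanisms.
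\item[(ii)] The gain over the two regimes satisfies
\[
\frac{\Pi_M}{\Pi_R}\le1+\frac{\beta(1-\beta)}{4(2-\beta)}\le\frac{7-2\sqrt2}{4}.
\]
The first inequality is an equality when $v=2/(2-\beta)$, $a=(1-\beta)v$, and $k\le1/(2-\beta)$. The second is an equality when $\beta=2-\sqrt2$.
\end{enumerate}
\end{proposition}

For the uniform population, the policy of \citet{wu} is thus close to optimal at all parameter values. Finer menus, random labels, and downranking add nothing beyond a single exemption. The largest gain occurs at a point where the platform is indifferent between its two regimes, so that neither suits the population well.

\subsection{Arbitrary Populations}

For $\kappa\in[0,1)$, let $z$ be the unique positive root of
\begin{equation}\label{eq:z}
s(a-z^2)=\kappa a z(z+2),\qquad\text{and put}\qquad \Gamma(a,\kappa)=1+\frac{s}{(1+z)^2}.
\end{equation}
The root lies in $(0,\sqrt a\,]$ and decreases in $\kappa$. Hence $\Gamma$ increases in $\kappa$, and
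\[
\frac{2}{1+\sqrt a}=\Gamma(a,0)\le\Gamma(a,\kappa)<2-a .
\]

\begin{proposition}\label{prop:general}
Let creators differ arbitrarily in $(v,f)$.
\begin{enumerate}
\item[(i)] Consider the lottery that selects $N$, $D(\infty)$, or a finite penalty with probabilities proportional to $1$, $s$, and $z(z+2)$. In the last case it runs $D(t)$ with
\[
t=\min\Big\{s,\ \frac{sz}{(z+2)\,\xi}\Big\},\qquad \xi \text{ uniform on }(0,1).
\]
Under this lottery, every type has expected engagement at least $e^*/\Gamma(a,\kappa)$.
\item[(ii)] With suprema taken over all populations,
\[
\sup\frac{\Pi_M}{\Pi_R}=\sup\frac{\Pi_F}{\Pi_R}=\Gamma(a,\kappa).
\]
The suprema are approached by populations of three types in which a single exemption earns $\Pi_F$.
\end{enumerate}
\end{proposition}

The platform would like to tell two groups apart. Creators with $u<a<y<1$ adopt AI under detection alone, although their human content would draw more engagement. The platform wants to deter them. Creators with $u>a$ use AI under every policy, and labeling them only destroys engagement. A penalty sorts creators by their gain $\omega$ from concealment, and members of the two groups can have the same gain.

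The example in part (ii) is built on this overlap. Two types belong to the first group and one to the second. Detection alone loses the human content of the first two. A high penalty forces the third to disclose. A penalty low enough to let the third conceal also admits the second, and the third then suffers the trust loss. The masses are chosen so that these three outcomes cost the same. An exemption avoids all three. It removes the trust loss $\kappa u$, which is largest for the third type, and so it can be priced to attract that type alone.

Part (i) shows that no population is worse. The lottery uses only $a$ and $\kappa$, and its guarantee holds type by type. In the worst case, then, the gain from observing every creator is no larger than the gain from offering one exemption.

\subsection{Common AI Quality}

We now keep every assumption of \citet{wu} except the uniform distribution. Fix a common quality $v>a$. If $w\ge1$, then $y\ge1$ for all creators, and $N$ earns $\Pi_F$. Suppose that $w<1$, and define
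\begin{gather*}
b=\beta k,\qquad \eta=\max\{a,w\},\qquad d(x)=w-(1-\beta)x,\qquad h(x)=\frac{a-bx}{1-b},\\
u_0=\max\Big\{a,\ \frac{\min\{a,w\}}{1-b}\Big\},\qquad X=\{x\in(0,a):\ w+bx>a,\ w+\beta x<1\}.
\end{gather*}
Here $d(u)=y-u$ is the engagement lost when a creator discloses. A creator with $u=x<a$ and a creator with $u=h(x)>a$ have the same gain from concealment. Put
\begin{equation}\label{eq:sigma}
\sigma_0=\frac{u_0}{d(u_0)},\qquad
\Sigma(x)=\frac1{d(h(x))}\left[h(x)+\frac{(w+bx-a)(w+\beta x-\eta)}{(1-\eta)(1-w-bx)}\right],
\end{equation}
and let $\sigma^*=\min\{\sigma_0,\ \inf_{x\in X}\Sigma(x)\}$, where the infimum over an empty set is $+\infty$.

\begin{proposition}\label{prop:common}
Let $a<v<1/(1-\beta)$. With suprema taken over all distributions of $f$,
\[
\sup\frac{\Pi_M}{\Pi_R}=\sup\frac{\Pi_F}{\Pi_R}=1+\Big(\frac1{1-\eta}+\sigma^*\Big)^{-1}.
\]
The suprema are approached by distributions with at most three atoms in which a single exemption earns $\Pi_F$.
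\end{proposition}

\begin{corollary}\label{cor:two}
Let $v=(\sqrt a-\beta a)/(1-\beta)$. For every $\beta$ and $k$, the supremum of $\Pi_M/\Pi_R$ over two-point distributions of $f$ is at least $2/(1+\sqrt a)$.
\end{corollary}

Changing only the distribution of $f$ thus raises the largest possible gain from 4.3 percent to nearly 100 percent when $a$ is small. The difference is visible at moderate parameter values too. Take $k=0.8$, $\beta=0.6$, $r=0.3$, and $c=0.5$, as in the figures of \citet{wu}, and let $\delta=0.3$, so that $a=\frac12$. With uniform $f$, the gain is below 4.3 percent for every $v$. With a two-point distribution and $v\approx1.02$, it can exceed 17 percent. If quality also varies, its supremum is about 20.3 percent.

\subsection{The Limit for Every Mechanism}

The last result concerns the gap that remains after the platform has chosen the best mechanism.

\begin{proposition}\label{prop:limit}
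For every $\beta$ and $k$, with the infimum taken over all populations,
\[
\inf\frac{\Pi_M}{\Pi_F}=\frac{1+\sqrt a}{2}.
\]
The infimum is approached by populations with common quality and two types. A lottery over exemptions that depends only on $a$ earns at least this fraction of $\Pi_F$ in every population.
\end{proposition}

The obstacle is a pair of creators on either side of $u=a$. Their incentives are almost identical, yet the platform wants one to stay human and the other to remain unlabeled. When the first is much closer to the threshold than the second, any menu that deters the first must label the second almost surely.

Propositions~\ref{prop:general} and~\ref{prop:limit} together locate the weakness of the two regimes. They guarantee the share $1/\Gamma(a,\kappa)$ of the full-information profit, and the best possible guarantee is $1/\Gamma(a,0)$. The shortfall disappears as the trust loss vanishes.

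\section{Conclusion}

We have measured how far the two regimes of \citet{wu} can be improved while truthful disclosure remains unpenalized. The answer is at most 4.3 percent for their uniform population, and a factor approaching 2 for other populations when AI saves much of the cost of production. In both settings, the extreme gain is achieved by a single exemption from the labeling duty. A platform that doubts the uniform distribution can also randomize over the two existing regimes and secure the share $1/\Gamma(a,\kappa)$ of the full-information profit.

The results have limits. They concern profit, and an exemption can be less transparent than full deterrence. They treat viewers' discounts as fixed, and the gains from exemptions rely on exempt content escaping the trust discount. The upper bounds on $\Pi_M/\Pi_R$ do not need this last assumption. Finally, the bound for a given $\beta$ in Proposition~\ref{prop:uniform} holds for all $k$, but we show it to be sharp only for $k\le1/(2-\beta)$.

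\begin{thebibliography}{99}

\bibitem[Bergemann and Schlag(2008)]{bs} Bergemann D, Schlag KH (2008) Pricing without priors. \emph{Journal of the European Economic Association} 6(2--3):560--569.

\bibitem[Chaimanowong(2026)]{chaimanowong} Chaimanowong W (2026) Content platform GenAI regulation via compensation. arXiv:2604.06194.

\bibitem[Chattopadhyay et~al.(2019)]{chatto} Chattopadhyay T, Feamster N, Ferreira MVX, Huang DY, Weinberg SM (2019) Selling a single item with negative externalities. arXiv:1902.10008.

\bibitem[Gao et~al.(2026)]{gao} Gao L, Ahmed A, Chen O, Reyl M, Cheema Z, Feamster N, Tan C, Thomas K, Chetty M (2026) Governance of AI-generated content: A case study on social media platforms. arXiv:2603.07814.

\bibitem[Hartline and Roughgarden(2008)]{hr08} Hartline JD, Roughgarden T (2008) Optimal mechanism design and money burning. \emph{Proc. 40th ACM Symposium on Theory of Computing}, 75--84.

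\bibitem[Hartline and Roughgarden(2009)]{hr09} Hartline JD, Roughgarden T (2009) Simple versus optimal mechanisms. \emph{Proc. 10th ACM Conference on Electronic Commerce}, 225--234.

\bibitem[Jagadeesan et~al.(2026)]{jagadeesan} Jagadeesan M, Hashimoto T, Kleinberg J (2026) LLM detection as an intervention: Downstream impact under strategic user behavior. arXiv:2607.19300.

\bibitem[Jullien(2000)]{jullien} Jullien B (2000) Participation constraints in adverse selection models. \emph{Journal of Economic Theory} 93(1):1--47.

\bibitem[Kaplow and Shavell(1994)]{kaplow} Kaplow L, Shavell S (1994) Optimal law enforcement with self-reporting of behavior. \emph{Journal of Political Economy} 102(3):583--606.

\bibitem[Myerson(1981)]{myerson} Myerson RB (1981) Optimal auction design. \emph{Mathematics of Operations Research} 6(1):58--73.

\bibitem[Ozbek(2026)]{ozbek} Ozbek K (2026) Bounded enforcement and the cost of robust transparency. arXiv:2612.10028.

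\bibitem[Tokarski(2025)]{tokarski} Tokarski F (2025) Screening with tolls and damages. arXiv:2508.04456.

\bibitem[Wu et~al.(2026)]{wu} Wu J, Zhang Z, Mehra A (2026) When is self-disclosure optimal? Incentives and governance of AI-generated content. arXiv:2601.18654.

\bibitem[Yao(1977)]{yao} Yao AC (1977) Probabilistic computations: Toward a unified measure of complexity. \emph{Proc. 18th IEEE Symposium on Foundations of Computer Science}, 222--227.

\end{thebibliography}

\section*{Appendix: Proofs}

\subsection*{Proof of Proposition \ref{prop:uniform}}

If $w\ge1$, then $N$ earns $\Pi_F$ and both bounds hold. Assume that $w<1$. Put $q=v-1$, $j=1-\max\{a,w\}$, and $\theta=v-u$. Both $u$ and $\theta$ are uniform on $[0,v]$. Direct integration gives
\begin{equation}\label{eq:regimes}
v\Pi_D(\infty)=v+\frac{q^2-s^2}{2},\qquad
v\Pi_N=v+\frac{q^2-j^2}{2\beta}.
\end{equation}
Also,
\begin{equation}\label{eq:Nlower}
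v\Pi_N\ge v\,\mathbb E[y]=v^2(1-\beta/2),
\end{equation}
because a creator stays human under $N$ only if $y\le a<1$.

\paragraph{Step 1: A bound for every mechanism.}
If all creators use AI, profit is at most $\mathbb E[y]\le\Pi_N$. Consider a mechanism with profit $\Pi$ under which some type stays human. Let $V(u)$ be the equilibrium payoff of the creator with disclosed engagement $u$. It is a maximum of affine functions with slopes in $[0,1]$, so it is convex, nondecreasing, and Lipschitz.

We have $V(0)=a$, since $V\ge a$ and some type has payoff $a$. We have $V(v)=v$, since no treatment gives more than $v$ and disclosure gives $v>a$ at $u=v$. Wherever $V$ is differentiable, its derivative is the slope of the chosen option. This slope is $m$ for an AI user and 0 for a human creator. If $A$ is the set of AI users, then
\[
v-a=\int_A m\,du\le\int_A\ell\,du .
\]
An AI user's engagement is at most $(1-\ell)v+\ell u=v-\ell\theta$. Add $\lambda\big(\int_A\ell\,du-(v-a)\big)\ge0$ to $v\Pi$, and maximize pointwise over human creation and over $\ell\in[\beta,1]$. For every $\lambda\ge0$, this gives
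\begin{equation}\label{eq:dual}
v\Pi\le-\lambda(v-a)+\int_0^v\max\{1,\ v+\lambda-\theta,\ v+\beta(\lambda-\theta)\}\,d\theta .
\end{equation}

\paragraph{Step 2: The optimal mechanism.}
Note that $v-a=q+s$.

CASE 1: $v\le1$. Take $\lambda=s$. The integrand in \eqref{eq:dual} is $1+(q+s-\theta)^+$. The bound equals $v+(q+s)^2/2-s(q+s)=v\Pi_D(\infty)$.

CASE 2: $v>1$ and $w\le1-\beta s$. The second condition is equivalent to $s+q/\beta\le v$. Take $\lambda=s$. The integrand is $v+s-\theta$ on $[0,s]$, then $v+\beta(s-\theta)$ on $[s,s+q/\beta]$, and 1 afterwards. The bound equals
\[
P=v+\frac{q^2}{2\beta}-\frac{s^2}{2}.
\]
Under the exemption at penalty $(1-\beta)s$, creators disclose on the first interval, take the exemption on the second, and stay human on the rest. Its profit multiplied by $v$ is
\[
v+\int_0^s(q-\theta)\,d\theta+\int_s^{s+q/\beta}(q-\beta\theta)\,d\theta=P .
\]

CASE 3: $v>1$ and $1-\beta s<w<1$. Take $\lambda=(1-w)/\beta$, which lies in $(0,s)$. Then $v+\beta(\lambda-\theta)\ge1$ on $[0,v]$, and the bound equals
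\[
v^2\Big(1-\frac\beta2\Big)+\lambda\Big(a-w+\frac{(1-\beta)\lambda}{2}\Big)
=v^2\Big(1-\frac\beta2\Big)+\lambda\Big(\frac{(1+\beta)\lambda}{2}-s\Big).
\]
The last term is negative, so the bound is at most $v\Pi_N$ by \eqref{eq:Nlower}.

This proves (i). It also shows that $\Pi_M=\Pi_R$ outside Case 2, and that $v\Pi_M=\max\{v\Pi_N,P\}$ in Case 2.

\paragraph{Step 3: The ratio.}
In Case 2, \eqref{eq:regimes} and $j\le s$ give
\[
P-v\Pi_D(\infty)=\frac{1-\beta}{2\beta}\,q^2,\qquad
P-v\Pi_N=\frac{j^2-\beta s^2}{2\beta}\le\frac{1-\beta}{2\beta}\,j^2 .
\]
Since $q+j\le(v-1)+(1-w)=\beta v$, we have $\min\{q,j\}\le\beta v/2$. Hence $P-v\Pi_R\le\beta(1-\beta)v^2/8$. By \eqref{eq:Nlower}, $v\Pi_R\ge v^2(2-\beta)/2$, and the first inequality in (ii) follows. For the second, put $\zeta=2-\beta$. Then
\[
\frac{\beta(1-\beta)}{2-\beta}=3-\zeta-\frac2\zeta\le3-2\sqrt2,
\]
with equality at $\zeta=\sqrt2$.

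\paragraph{Step 4: Equality.}
Let $v=2/(2-\beta)$ and $a=w$. Then $q=j=s=\beta/(2-\beta)$ and Case 2 applies. We obtain
\[
\Pi_N=\Pi_D(\infty)=1,\qquad \frac Pv=1+\frac{\beta(1-\beta)}{4(2-\beta)} .
\]
It remains to check that no finite penalty does better than $D(\infty)$. Put $b=\beta k$. The condition on $k$ says that $b\le s$. For $t\ge ba$, the profit is $\Pi_D(\infty)$. For $0\le t\le ba$, the creators who conceal have $u$ between $t/b$ and $(a-t)/(1-b)$, and
\[
\frac{d}{dt}\,v\Pi_D(t)=\frac{s-t}{b}-\frac{t}{1-b}=\frac{s(1-b)-t}{b(1-b)} .
\]
This is nonnegative because $t\le b(1-s)\le s(1-b)$. Thus $\Pi_R=1$. $\blacksquare$

\subsection*{Two Lemmas}

The first lemma supplies the remaining upper bounds and the second supplies the examples. The first also holds for $k=1$.

\begin{lemma}\label{lem:lottery}
Let $\nu,\sigma>0$ and $\rho=\nu+\sigma$. Let $\gamma:\mathbb R\to[0,\sigma]$ be nondecreasing and left-continuous, with $\gamma=0$ on $(-\infty,0]$ and $\gamma=\sigma$ on $(s,\infty)$. Give weight $\nu$ to $N$ and weight $1$ to $D(\infty)$. Spread weight $\sigma$ over the regimes $D(t)$ with $t\in[0,s]$, so that those with $t<x$ have total weight $\gamma(x)$ for each $x$. Under the lottery with these relative weights, a type has expected engagement at least $\rho e^*/(1+\rho)$ if it satisfies the applicable one of the following conditions:
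\begin{align}
u+\omega\gamma(\omega)&\ge\sigma(y-u) &&\text{if } u>a,\tag{A}\\
\nu(1-\max\{a,y\})+\gamma(\omega)(1-\hat y)&\le1 &&\text{if } u\le a,\ y<1,\tag{B}\\
\sigma(y-1)+\gamma(\omega)(1-\hat y)&\le1 &&\text{if } u\le a,\ y\ge1.\tag{C}
\end{align}
If $\sigma\kappa\le1$, condition \textup{(C)} holds for every type to which it applies.
\end{lemma}

\noindent\emph{Proof.}
The weights sum to $1+\rho$, so we must show that the weighted sum of engagements is at least $\rho e^*$. The creator conceals when $t<\omega$. When $t\ge\omega$, disclosure is a best response if $u>a$, and human creation is one if $u\le a$. Since ties favor the platform, these choices give lower bounds on engagement.

If $u>a$, the weighted sum is at least $\nu y+(1+\sigma)u+\omega\gamma(\omega)$. This is at least $\rho y$ exactly when (A) holds.

If $u\le a$, engagement under $N$ is at least $\max\{a,y\}$. The weighted sum is at least
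\[
\nu\max\{a,y\}+1+\sigma-\gamma(\omega)(1-\hat y).
\]
Comparing it with $\rho$ when $y<1$ gives (B), and comparing it with $\rho y$ when $y\ge1$ gives (C).

For the last claim, note that $\gamma(\omega)(1-\hat y)\le\sigma(1-\hat y)$. If $\hat y\le1$, this follows from $\gamma\le\sigma$. If $\hat y>1$, then $\omega=\hat y-a>s$ and $\gamma(\omega)=\sigma$. The left side of (C) is therefore at most $\sigma(y-\hat y)=\sigma\kappa u\le a<1$. $\blacksquare$

\begin{lemma}\label{lem:example}
Suppose that three types, of which the first two may coincide, satisfy
\[
u_1,u_2<a<u_3,\qquad a<y_1\le y_2<1,\qquad d_3:=y_3-u_3>y_2-a,\qquad \omega_3<\omega_2^+ .
\]
Then there is a population supported on these types in which an exemption earns $\Pi_F$ and $\Pi_F/\Pi_R\ge1+1/\rho$, where
\begin{equation}\label{eq:rho}
\rho=\frac1{1-y_1}+\frac1{d_3}\left[u_3+\frac{\omega_3^+\,(y_2-y_1)}{(1-y_1)(1-\hat y_2)}\right].
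\end{equation}
\end{lemma}

\noindent\emph{Proof.}
Profit ratios do not depend on the total mass. Give the types masses $n_1,n_2,1$, where
\[
n_2=\frac{\omega_3^+}{1-\hat y_2},\qquad n_1=\frac{d_3-n_2(1-y_2)}{1-y_1}.
\]
We have $d_3=\omega_3+\kappa u_3$ and $d_3>0$. Hence $n_2(1-y_2)\le\omega_3^+\le d_3$, and $n_1\ge0$. Substitution gives $n_1+n_2+u_3=\rho d_3$, so
\[
\Pi_F=n_1+n_2+y_3=(\rho+1)d_3 .
\]
Offer an exemption at a penalty strictly between $y_2-a$ and $d_3$. Types 1 and 2 stay human and type 3 takes the exemption. This earns $\Pi_F$.

We now show that each regime loses at least $d_3$ relative to $\Pi_F$. No type's engagement exceeds its $e^*$, so it suffices to count the losses from some of the types.
\begin{itemize}
\item Under $N$, types 1 and 2 use AI. The loss is $n_1(1-y_1)+n_2(1-y_2)=d_3$.
\item Under $D(t)$, if type 3 discloses, the loss from that type is $d_3$.
\item Under $D(t)$, if type 3 conceals, then $0\le t\le\omega_3$. The last hypothesis gives $t<\omega_2$, so type 2 also conceals. The loss is at least $n_2(1-\hat y_2)+\kappa u_3=\omega_3+\kappa u_3=d_3$.
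\end{itemize}
Therefore $\Pi_R\le\rho d_3$. $\blacksquare$

\subsection*{Proof of Proposition \ref{prop:general}}

Put $\nu=1/s$ and $\sigma=z(z+2)/s$. Then $\rho=\nu+\sigma=(1+z)^2/s$ and $\Gamma=1+1/\rho$. Equation \eqref{eq:z} becomes
\begin{equation}\label{eq:key}
a(1-\sigma\kappa)=z^2 .
\end{equation}

\paragraph{Part (i).}
The stated lottery is that of Lemma~\ref{lem:lottery} with $\gamma(x)=(\sigma-z^2/x)^+$ for $0<x\le s$. By \eqref{eq:key}, $\sigma\kappa<1$, so (C) holds.

For (A), observe that $\omega\gamma(\omega)\ge\sigma\omega-z^2$ for every real $\omega$. If $u>a$, then $y-u=\omega+\kappa u$, and
\[
u+\omega\gamma(\omega)-\sigma(y-u)\ge u(1-\sigma\kappa)-z^2\ge0
\]
by \eqref{eq:key}.

For (B), the case $\gamma(\omega)=0$ follows from $\nu(1-a)=1$. Otherwise $\omega>0$. Since $a+\omega=\hat y\le y<1$, we also have $\omega<s$. The left side of (B) is then at most
\[
(\nu+\gamma(\omega))(s-\omega)=\Big(\rho-\frac{z^2}{\omega}\Big)(s-\omega).
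\]
This is at most 1, because the Cauchy--Schwarz inequality gives
\[
\frac{z^2}{\omega}+\frac1{s-\omega}\ge\frac{(1+z)^2}{s}=\rho .
\]
Lemma~\ref{lem:lottery} proves (i). The argument is also valid when $k=1$ and $\kappa=0$.

\paragraph{Part (ii).}
Averaging (i) over the population gives $\Pi_F\le\Gamma\,\Pi_R$. For the lower bound, let $\omega^*=sz/(1+z)$, which lies in $(0,s)$. For small $\varepsilon>0$, define three types by
\[
(u_1,w_1)=(0,\,a+\varepsilon),\qquad (u_2,w_2)=(0,\,a+\omega^*),\qquad
u_3=a+\varepsilon,\quad w_3=(1-\beta k)u_3+\omega^*-\varepsilon .
\]
Their qualities are $v_i=w_i/(1-\beta)$. They are valid types because $u_i\le v_i$. We have
\[
y_1=a+\varepsilon,\qquad y_2=\hat y_2=a+\omega^*,\qquad \omega_3=\omega^*-\varepsilon<\omega_2 .
\]
Since $\kappa>0$, we also have $d_3=\omega^*-\varepsilon+\kappa u_3>\omega^*=y_2-a$ for small $\varepsilon$. Lemma~\ref{lem:example} applies. Using $\omega^*/(s-\omega^*)=z$, the quantity \eqref{eq:rho} tends to
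\[
\frac1s+\frac{a+z^2/(1+z)}{\omega^*+\kappa a}
\]
as $\varepsilon\to0$. Now $\sigma\omega^*=z^2+z^2/(1+z)$, and $\sigma\kappa a=a-z^2$ by \eqref{eq:key}. The second fraction therefore equals $\sigma$, and the limit is $\nu+\sigma$. In these populations $\Pi_M=\Pi_F$, so both suprema equal $\Gamma$. $\blacksquare$

\subsection*{Proof of Proposition \ref{prop:common}}

Put $\nu=1/(1-\eta)$, $\sigma=\sigma^*$, $\tau=\eta-a$, and $W=w-(1-b)a$. Note that $0\le\tau<s$ and $w-\tau=\min\{a,w\}$. The gain from concealment is $\omega=w+bu-a$ for $u\le a$ and $\omega=w-(1-b)u$ for $u>a$. Thus every type has $\omega\le W$.

We have $u_0<v$, because $a<v$ and $w/(1-b)<w/(1-\beta)=v$. For $x\in X$, we have $h(x)>a$ and
\begin{equation}\label{eq:dh}
d(h(x))=(w+bx-a)+\kappa h(x)>0 ,
\end{equation}
so $h(x)<v$. The quantities in \eqref{eq:sigma} are therefore well defined, and $\sigma>0$.

\paragraph{Upper bound.}
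We verify the conditions of Lemma~\ref{lem:lottery}. Every type has $\max\{a,y\}\ge\eta$, so (B) holds whenever $\gamma(\omega)=0$.

CASE 1: $W\le0$. Then $X$ is empty, $u_0=a$, and $\sigma=a/d(a)$. Let $\gamma=\sigma$ on $(0,\infty)$. Every type has $\gamma(\omega)=0$, so (B) holds. For $u>a$, we have $\sigma d(u)\le\sigma d(a)=a<u$, which is (A). For $u\le a$, we have $y-1<w+\beta a-a=d(a)$, which gives (C).

CASE 2: $W>0$. Then $W>\tau$, since either $\tau=0$ or $W-\tau=ba$. Put $H(x)=(w-x)/(1-b)$. In this case $u_0=H(\tau)$ and $d(u_0)=\tau+\kappa u_0$. Hence $\sigma\kappa\le\sigma_0\kappa\le1$, and (C) holds. Define
\[
\gamma(x)=\begin{cases}
0,& x\le\tau,\\[2pt]
\big(\sigma-(1-\sigma\kappa)H(x)/x\big)^+,& \tau<x\le\min\{W,s\},\\[2pt]
\sigma,& x>\min\{W,s\}.
\end{cases}
\]
This function is left-continuous and nondecreasing, because $H(x)/x$ is positive and decreasing on $(0,W]$.

To check (A), let $u>a$, so that $u=H(\omega)$. If $\omega\le\tau$, then $u\ge u_0$, and $\sigma d(u)\le\sigma_0d(u_0)=u_0\le u$. If $\omega>\tau$, then $\gamma(\omega)\ge\sigma-(1-\sigma\kappa)u/\omega$. This rearranges to $u+\omega\gamma(\omega)\ge\sigma(\omega+\kappa u)$, which is (A).

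To check (B), let $u\le a$ and $y<1$. We may assume that $\omega>\tau$. Then $u>0$ and $a<\hat y\le y<1$. So either $u\in X$, or $u=a$ and $u$ is a limit of points of $X$. The formula for $\Sigma$ is continuous at $u$, and hence $\sigma\le\Sigma(u)$ in both cases. Using \eqref{eq:dh} and $h(u)=H(\omega)$, this inequality reads
\[
\sigma-(1-\sigma\kappa)\frac{H(\omega)}{\omega}\le\frac{\nu(y-\eta)}{1-\hat y}.
\]
The right side is nonnegative, and $\omega\le\min\{W,s\}$. Therefore
\[
\gamma(\omega)(1-\hat y)\le\nu(y-\eta)=1-\nu(1-y),
\]
which is (B).

In both cases Lemma~\ref{lem:lottery} gives $\Pi_F/\Pi_R\le1+1/(\nu+\sigma^*)$ for every distribution of $f$.

\paragraph{Lower bound.}
We apply Lemma~\ref{lem:example}. Since $v>a$, the number $(\eta-w)/\beta$ lies in $[0,a)$. Choose $u_1$ slightly above it, so that $y_1$ is slightly above $\eta$.

First, let type 2 equal type 1, and choose $u_3$ slightly above $u_0$. Since $u_0\ge(w-\tau)/(1-b)$, we have $\omega_3<\tau$. If $\tau=0$, this gives $\omega_3<0$. If $\tau>0$, then $\omega_2\ge w-a=\tau$. In either case $\omega_3<\omega_2^+$. Moreover $d(u_0)>\tau$: this follows from $u_0<v$ if $\tau=0$, and from $d(u_0)=\tau+\kappa u_0$ if $\tau>0$. So $d_3>y_2-a$ for small perturbations. As they vanish, \eqref{eq:rho} tends to $\nu+\sigma_0$.

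Second, fix $x\in X$. Let $u_2=x$, and choose $u_3$ slightly above $h(x)$. Then $\eta<y_2<1$, and $\omega_3$ is slightly below $\omega_2>0$. By \eqref{eq:dh},
\[
d(h(x))=\omega_2+\kappa h(x)>\omega_2+\kappa x=y_2-a .
\]
All hypotheses of the lemma hold for small perturbations. As they vanish, \eqref{eq:rho} tends to $\nu+\Sigma(x)$.

In all these populations an exemption earns $\Pi_F$. Taking the infimum of the limits completes the proof. $\blacksquare$

\subsection*{Proof of Corollary \ref{cor:two}}

At the stated quality, $v>a$ and $y=\sqrt a+\beta(u-a)$. Put $b=\beta k$, and fix a constant $C$ with $b/(1-b)<C<\beta/(1-\beta)$. For small $\varepsilon>0$, let $u_1=u_2=a-\varepsilon$ and $u_3=a+C\varepsilon$. Then
\[
\omega_2-\omega_3=\big((1-b)C-b\big)\varepsilon>0,\qquad
d_3-(y_2-a)=\big(\beta-(1-\beta)C\big)\varepsilon>0 .
\]
Lemma~\ref{lem:example} applies, and \eqref{eq:rho} tends to
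\[
\frac1{1-\sqrt a}+\frac{a}{\sqrt a-a}=\frac{1+\sqrt a}{1-\sqrt a}.
\]
Hence $1+1/\rho$ tends to $2/(1+\sqrt a)$. $\blacksquare$

\subsection*{Proof of Proposition \ref{prop:limit}}

An exemption is the regime $D(t)$ with $k=1$, and $N$ is the exemption at penalty zero. Apply Proposition~\ref{prop:general}(i) with $\kappa=0$ and $z=\sqrt a$. It gives a lottery over exemptions that depends only on $a$ and earns at least $\Pi_F/\Gamma(a,0)=\frac12(1+\sqrt a)\Pi_F$. At least one mechanism in this lottery earns as much.

For the converse, take $v=(\sqrt a-\beta a)/(1-\beta)$ and two types, $u_1=a-\varepsilon^2$ and $u_2=a+\varepsilon$. Give them masses $\sqrt a$ and 1. As $\varepsilon\to0$, both $y_1$ and $y_2$ tend to $\sqrt a$, and
\[
\Pi_F=\sqrt a+y_2\to2\sqrt a .
\]
Fix any mechanism. If type 1 uses AI, profit is at most $\sqrt a\,y_1+y_2=a+\sqrt a+o(1)$.

Suppose instead that type 1 stays human. Type 2 uses AI, with some treatment $(\ell,m,t)$. She weakly prefers it to disclosure, and type 1 weakly prefers human creation to it:
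\[
(1-\ell)v+mu_2-t\ge a+\varepsilon,\qquad (1-\ell)v+mu_1-t\le a .
\]
Subtracting gives $m(\varepsilon+\varepsilon^2)\ge\varepsilon$. Hence $\ell\ge m\ge1/(1+\varepsilon)$, and $1-\ell\le\varepsilon$. The engagement of type 2 is at most $\varepsilon v+u_2$, so profit is again at most $\sqrt a+a+o(1)$.

Both error terms are independent of the mechanism. Therefore
\[
\limsup_{\varepsilon\to0}\frac{\Pi_M}{\Pi_F}\le\frac{a+\sqrt a}{2\sqrt a}=\frac{1+\sqrt a}{2}. \qquad\blacksquare
\]

\end{document}
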